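\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\bE}{{\boldsymbol{E}}}
\newcommand{\bI}{{\boldsymbol{I}}}
\newcommand{\bJ}{{\boldsymbol{J}}}
\newcommand{\bV}{{\boldsymbol{V}}}
\newcommand{\bk}{{\boldsymbol{k}}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\vare}{\varepsilon}
\newcommand{\hth}{\widehat{\vartheta}}
\newcommand{\oY}{\overline{Y}}
\newcommand{\bbone}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\proofstart}{\noindent{\bf Proof.} }
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}
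\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\numberwithin{equation}{section}

\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
\newtheorem{Def}[Lem]{Definition.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large Tail asymptotics of conditional least squares estimators\\[2mm]
for the subcritical Heston model\\[2mm]
based on discrete time observations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\renewcommand{\thefootnote}{}
\footnotetext{\textit{2020 Mathematics Subject Classifications\/}: 62F12, 60F10, 62M05, 91G70.}
\footnotetext{\textit{Key words and phrases\/}: Heston model, conditional least squares, Cram\'er-type asymptotics, large deviations.}

\begin{abstract}
We determine how far the asymptotic normality of the conditional least squares estimators in the subcritical Heston model extends into the tails. With $n$ observations, we obtain exact tail asymptotics below $\tau_* n^{1/6}$ standard deviations and identify the sharp constant $\tau_*$. On this scale and beyond it we prove large deviation principles. Errors of fixed size have speed $\sqrt n$ rather than $n$.
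\end{abstract}

\section{Introduction}

Tests and confidence intervals for stochastic volatility models usually rest on a normal approximation. At small significance levels, their reliability depends on how far into the tails this approximation remains valid.

We answer this question for the Heston model \cite{Hes},
\begin{equation}\label{SDE}
 \begin{cases}
 \dd Y_t=(a-bY_t)\,\dd t+\sigma_1\sqrt{Y_t}\,\dd W_t,\\
 \dd X_t=(\alpha-\beta Y_t)\,\dd t+\sigma_2\sqrt{Y_t}\bigl(\varrho\,\dd W_t+\sqrt{1-\varrho^2}\,\dd B_t\bigr),
 \end{cases}\qquad t\geq0,
\end{equation}
observed at times $1,\ldots,n$. Here $W$ and $B$ are independent standard Wiener processes. Throughout, $a,b,\sigma_1,\sigma_2>0$, $\alpha,\beta\in\RR$, $|\varrho|<1$, and the initial value is a known point of $(0,\infty)\times\RR$. The Feller condition is not assumed.

Under these assumptions Barczy, Pap and Szab\'o \cite[Theorems 3.2 and 3.4]{BPS} proved strong consistency and asymptotic normality for the conditional least squares estimator (CLSE) of a transformed drift parameter, and for the resulting estimator of $(a,b,\alpha,\beta)$. We sharpen both conclusions under the same assumptions. Let $p_n(x)$ be the probability that one of the four coordinates exceeds its true value by more than $x$ asymptotic standard deviations, and let $\Phi$ be the standard normal distribution function. We find constants $\Lambda\in\RR$ and $\tau_*\in(0,\infty)$ such that
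\[
 p_n(x)\sim(1-\Phi(x))\,\ee^{\Lambda x^3/\sqrt n}\qquad\text{uniformly in } 0\leq x\leq\tau n^{1/6}
\]
holds for every $\tau<\tau_*$ and fails for every $\tau>\tau_*$. We also find the asymptotics of $\log p_n(x_n)$ whenever $x_n\to\infty$ and $x_n=o(\sqrt n)$, and we prove a large deviation principle with speed $\sqrt n$ for the estimator itself. The constant $\Lambda$ can be computed from finitely many moments, while $\tau_*$ and the rate functions are given by deterministic variational problems.

The CLSE for the Cox--Ingersoll--Ross (CIR) process $Y$ goes back to Overbeck and Ryd\'en \cite{OR}. Limit laws of least squares estimators based on continuous time observations were later found by Barczy, Nyul and Pap \cite{BNP} and by Bolyog and Pap \cite{BP}. The deviation results for these models that we know of concern the maximum likelihood estimator based on continuous time observations. Zani \cite{Zan} and du Roy de Chaumaray \cite{Roy1} proved large deviation principles for the CIR process, with speed equal to the length of observation, and du Roy de Chaumaray \cite{Roy2} proved Gaussian moderate deviations for the Heston model. To our knowledge, the results below are new even for the CIR part of the CLSE.

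The CLSE behaves differently because it is built from quadratic functions of variables with exponential tails. For independent summands with stretched exponential tails, the transition between Gaussian behaviour and one large summand is due to Nagaev \cite{Nag}. See Brosset et al.\ \cite{BKLP} for the rate function at the transition, which has the same shape as our \eqref{logtail}, and Gantert et al.\ \cite{GPT} for large deviations of random vectors. For time averages of one-dimensional diffusions, sublinear speeds caused by a large excursion were found by Nickelsen and Touchette \cite{NT} and proved by Bazhba et al.\ \cite{BBLZ} and Ferr\'e \cite{Fer}. Smith \cite{Smi} described the transition for the Ornstein--Uhlenbeck process by physical arguments. From this literature we take the idea of separating a Gaussian bulk from a few large values. Here the statistic is a vector of ratios of dependent sums. On the largest scale an excursion also moves the denominator, and an excursion cut off by the end of the sample produces errors that a completed one cannot. For the exact asymptotics we use Cram\'er's change of measure in its martingale form, as in Fan et al.\ \cite{FGL}, although their conditional Bernstein condition fails in our setting.

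The paper is arranged as follows. Section 2 recalls the affine transform formula and some limit theorems, and gives two exponential estimates. Section 3 contains the large deviation principles for the CLSE of the transformed parameters, see Theorem \ref{Thm_LDP}. In Section 4 we derive the exact tail asymptotics and their threshold, see Theorem \ref{Thm_tail}, and then pass to the original parameters, see Theorem \ref{Thm_orig}.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\otimes$ for the Kronecker product, $\bI_2$ for the $2\times2$ unit matrix, $x\wedge y:=\min(x,y)$ and $x_+:=\max(x,0)$. The augmented filtration of $(W,B)$ is $(\cF_t)_{t\geq0}$, and $\PP_y,\EE_y$ refer to $Y_0=y$. The letter $C$ denotes a positive constant that does not depend on $n$ or $i$ and may change from line to line.

Following \cite{BPS}, define $\vartheta=(c,d,\gamma,\delta)^\top=g(a,b,\alpha,\beta)$ by
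\[
 c:=a\frac{1-\ee^{-b}}b,\qquad d:=\ee^{-b},\qquad
 \gamma:=\alpha-a\beta\frac{\ee^{-b}-1+b}{b^2},\qquad \delta:=-\beta\frac{1-\ee^{-b}}b .
\]
The map $g$ is a smooth diffeomorphism of $\Theta:=(0,\infty)^2\times\RR^2$ onto $(0,\infty)\times(0,1)\times\RR^2$. Put
\[
 \xi_i=\begin{bmatrix}\xi_{i,1}\\ \xi_{i,2}\end{bmatrix}
 :=\begin{bmatrix}Y_i-c-dY_{i-1}\\ X_i-X_{i-1}-\gamma-\delta Y_{i-1}\end{bmatrix},
 \qquad U_i:=Y_{i-1}+|\xi_{i,1}|+|\xi_{i,2}|,\qquad i\geq1 .
\]
Then $\EE(\xi_i\mid\cF_{i-1})=0$, see \cite[(3.1)]{BPS}, and $Y_i\leq c+U_i$. The stationary law of $Y$ is a Gamma law with mean $m:=a/b$ and variance $v:=a\sigma_1^2/(2b^2)$. We write $\av f$ for the integral of $f$ against this law, and $\cP f(y):=\EE_yf(Y_1)$.

For $\lambda=(p,q)^\top\in\RR^2$, let $b_q:=b-\varrho\sigma_1\sigma_2q$, $l_q:=\sigma_2^2q^2/2-\beta q$, $\omega^2:=(b_q^2-2\sigma_1^2l_q)/4$ and
\[
 N_\lambda(t):=\cosh(\omega t)+(b_q-\sigma_1^2p)\frac{\sinh(\omega t)}{2\omega}.
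\]
This is real analytic in $\lambda$, regardless of the sign of $\omega^2$. Up to the first zero of $N_\lambda$, the function $R_\lambda:=(b_q-2N_\lambda'/N_\lambda)/\sigma_1^2$ solves the Riccati equation associated with \eqref{SDE},
\begin{equation}\label{Riccati}
 R_\lambda'=\tfrac12\sigma_1^2R_\lambda^2-b_qR_\lambda+l_q,\qquad R_\lambda(0)=p .
\end{equation}
On $D:=\{\lambda:N_\lambda>0\text{ on }[0,1]\}$ define
\[
 \phi(\lambda):=\frac a{\sigma_1^2}\bigl(b_q-2\log N_\lambda(1)\bigr)-cp+(\alpha-\gamma)q,\qquad
 \psi(\lambda):=R_\lambda(1)-dp-\delta q .
\]
The next statement is the affine transform formula, see Filipovi\'c and Mayerhofer \cite[Theorem 3.3]{FM}.

\begin{Pro}\label{Pro_affine}
The set $D$ is an open convex neighbourhood of $0$, and
\[
 \EE\bigl(\ee^{\lambda^\top\xi_i}\mid\cF_{i-1}\bigr)=\exp\{\phi(\lambda)+Y_{i-1}\psi(\lambda)\},\qquad\lambda\in D,\quad i\geq1,
\]
for every initial value $Y_0=y\geq0$.
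\end{Pro}

We record three consequences.

First, $\phi$ and $\psi$ are convex and non-negative, and they vanish at $0$ together with their gradients. At a boundary point of $D$ we have $N_\lambda(1)=0>N_\lambda'(1)$, because $N_\lambda$ has no double zero. Hence $\phi$ and $\psi$ tend to infinity there, and by convexity the transform is infinite outside $D$. Extended by $+\infty$, the function $\psi$ is lower semicontinuous and essentially smooth.

Second, with $s:=\sigma_1^2(1-d)/(2b)$, we have $(p,0)^\top\in D$ if and only if $p<1/s$, and then
\begin{equation}\label{gamma}
 \EE_y\ee^{pY_1}=(1-sp)^{-2a/\sigma_1^2}\exp\{ydp/(1-sp)\}.
\end{equation}
Thus $Y_1$ is distributed as a Gamma variable with shape $2a/\sigma_1^2$ and scale $s$, plus an independent non-negative variable with mean $dy$.

Third, the cumulants of $\xi_1$ under $\PP_y$ are affine in $y$. Its covariance matrix is $\bV(y):=\phi''(0)+y\psi''(0)$, and $\cP$ maps $y^j$ to a polynomial with leading term $d^jy^j$. So for each polynomial $f$ there is a polynomial $F$ of no higher degree with
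\begin{equation}\label{Poisson}
 F-\cP F=f-\av f .
\end{equation}

The cost of a large transition will be measured by
\[
 L(y,e):=\sup_{\lambda\in D}\bigl(\lambda^\top e-y\psi(\lambda)\bigr)
 \quad\text{on the cone}\quad
 \mathcal C:=\{(y,e)\in[0,\infty)\times\RR^2:dy+e_1\geq0\}.
\]
For the analogous action of a square-root diffusion in continuous time, see Donati-Martin et al.\ \cite{DRYZ}.

\begin{Lem}\label{Lem_L}
The function $L$ is non-negative, positively homogeneous, finite and continuous on $\mathcal C$, and $L(0,e)\geq e_1/s$. For each $\vare>0$ there is a finite set $D_\vare\subset D$ such that
\[
 L(y,e)\leq\max_{\lambda\in D_\vare}\bigl(\lambda^\top e-y\psi(\lambda)\bigr)+\vare(y+\|e\|),\qquad(y,e)\in\mathcal C .
\]
\end{Lem}

\proofstart
Non-negativity and homogeneity are clear, and $\lambda=(p,0)^\top$ with $p\uparrow1/s$ gives the bound at $y=0$. On $D$ we have $\omega^2>-\pi^2$, while $\omega^2\to-\infty$ as $|q|\to\infty$ because $|\varrho|<1$. Thus $q$ is bounded on $D$, and \eqref{Riccati} gives $R_\lambda'\geq\sigma_1^2R_\lambda^2/4$ whenever $|R_\lambda|\geq C$. Since $R_\lambda$ is finite on $[0,1]$, it follows that $p=R_\lambda(0)$ is bounded above and $R_\lambda(1)$ is bounded below on $D$. The identity
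\[
 \lambda^\top e-y\psi(\lambda)=p(dy+e_1)+q(\delta y+e_2)-yR_\lambda(1)
\]
now shows that $L$ is finite. A finite, lower semicontinuous convex function on a polyhedron is continuous, see Rockafellar \cite[Theorem 10.2]{Roc}. The last claim follows from Dini's theorem on $\mathcal C\cap\{y+\|e\|=1\}$ and homogeneity.
\proofend

For a predictable sequence $(\lambda_i)$ with values in a compact subset of $D$, put
\begin{equation}\label{tilt}
 \Psi_n:=\sum_{i=1}^n\bigl(\phi(\lambda_i)+Y_{i-1}\psi(\lambda_i)\bigr),\qquad
 Z_n:=\exp\Bigl\{\sum_{i=1}^n\lambda_i^\top\xi_i-\Psi_n\Bigr\},\qquad\dd\QQ:=Z_n\,\dd\PP .
\end{equation}
Then $\QQ$ is a probability measure. Under $\QQ$, for $i\leq n$, the conditional cumulant generating function of $\xi_i$ given $\cF_{i-1}$ is
\begin{equation}\label{cgfQ}
 \lambda\mapsto\phi(\lambda_i+\lambda)-\phi(\lambda_i)+Y_{i-1}\bigl(\psi(\lambda_i+\lambda)-\psi(\lambda_i)\bigr).
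\end{equation}
The following lemma replaces independence in our arguments. It includes the case $\QQ=\PP$.

\begin{Lem}\label{Lem_dec}
There are $\rho,r,C>0$ such that, whenever $\|\lambda_i\|\leq\rho$ for all $i\leq n$,
\begin{equation}\label{sets}
 \EE_\QQ(\ee^{rU_i/2}\mid\cF_{i-1})\leq C\ee^{rY_{i-1}},\qquad
 \EE_\QQ\exp\Bigl\{r\sum_{i\in\cJ}U_i\Bigr\}\leq C^{|\cJ|},\quad\cJ\subset\{1,\ldots,n\}.
\end{equation}
Further, for $z\geq0$ and Borel functions $f$ with $0\leq f(x)\leq rx/2$,
\begin{equation}\label{dec}
 \EE_\QQ\prod_{i=1}^n(1+z\ee^{rU_i})\leq\ee^{Cnz},\qquad
 \EE_\QQ\exp\Bigl\{\sum_{i=1}^nf(U_i)\Bigr\}\leq\exp\Bigl\{Cn\sup_{x\geq0}f(x)\ee^{-rx/2}\Bigr\},
\end{equation}
and the same bounds hold with $Y_{i-1}$ in place of $U_i$.
\end{Lem}

\proofstart
Let $\nu:=(1-d)/2$. Choose $\rho$ so that the ball $\|\lambda\|\leq2\rho$ lies in $D$ and $\|\nabla\phi\|,\|\nabla\psi\|\leq\nu$ on it. Choose $r$ with $2r+2r/\nu\leq\rho$. For $\|\lambda\|\leq\rho$, the expression in \eqref{cgfQ} is at most $\nu\|\lambda\|(1+Y_{i-1})$. Taking $\lambda=(\pm r/2,\pm r/2)^\top$ gives the first bound in \eqref{sets}.

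Let $r_i:=r\bbone_\cJ(i)$, $w_n:=0$ and $w_{i-1}:=(1-\nu)w_i+2r_i$. Then $w_i\leq2r/\nu$ and $\sum_{i=0}^nw_i\leq2r|\cJ|/\nu$. As $d+\nu=1-\nu$, for every choice of signs we have
\[
 \log\EE_\QQ\bigl(\ee^{w_iY_i+r_i(Y_{i-1}\pm\xi_{i,1}\pm\xi_{i,2})}\mid\cF_{i-1}\bigr)\leq w_{i-1}Y_{i-1}+(c+\nu)w_i+r_i .
\]
Iterating backwards and summing over the $4^{|\cJ|}$ choices of signs proves the second bound in \eqref{sets}. Expanding the product gives the first bound in \eqref{dec}. For the remaining claims use $Y_{i-1}\leq U_i$ and $\ee^{f(x)}\leq1+f(x)\ee^{f(x)}\leq1+z\ee^{rx}$, where $z:=\sup_xf(x)\ee^{-rx/2}$.
\proofend

We will combine this lemma with the inequality
\begin{equation}\label{CS}
 \EE_\QQ\exp\Bigl\{\sum_{i=1}^n\Delta_i\Bigr\}\leq\Bigl(\EE_\QQ\prod_{i=1}^n\EE_\QQ(\ee^{2\Delta_i}\mid\cF_{i-1})\Bigr)^{1/2}
\end{equation}
for adapted $(\Delta_i)$. It follows from the Cauchy--Schwarz inequality, since $\prod_i\ee^{2\Delta_i}/\EE_\QQ(\ee^{2\Delta_i}\mid\cF_{i-1})$ has mean one.

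\begin{Lem}\label{Lem_LLN}
If $f$ is Lipschitz continuous on $[0,\infty)$ and $\eta>0$, then
\[
 \limsup_{n\to\infty}\frac1n\log\PP\Bigl(\Bigl|\frac1n\sum_{i=1}^nf(Y_{i-1})-\av f\Bigr|>\eta\Bigr)<0 .
\]
\end{Lem}

\proofstart
By \eqref{gamma}, the law of $Y_1$ is stochastically increasing in $y$, and its mean is $c+dy$. So $\cP$ contracts Lipschitz constants by the factor $d$, and $F:=\sum_{j\geq0}(\cP^jf-\av f)$ is a Lipschitz solution of \eqref{Poisson}. With $\Delta_i:=F(Y_i)-\cP F(Y_{i-1})$,
\[
 \sum_{i=1}^n(f(Y_{i-1})-\av f)=\sum_{i=1}^n\Delta_i+F(Y_0)-F(Y_n).
\]
Let $\xi_i'$ be a conditionally independent copy of $\xi_i$. Jensen's inequality and symmetry give, for small $|t|$,
\[
 \EE(\ee^{t\Delta_i}\mid\cF_{i-1})\leq\EE\bigl(\cosh(t\operatorname{Lip}(F)(\xi_{i,1}-\xi'_{i,1}))\mid\cF_{i-1}\bigr)\leq\ee^{Ct^2(1+Y_{i-1})}.
\]
Therefore, for small $t>0$,
\[
 \PP\Bigl(\Bigl|\sum_{i=1}^n\Delta_i\Bigr|>\frac{\eta n}2,\ \sum_{i=1}^n(1+Y_{i-1})\leq Kn\Bigr)\leq2\ee^{-n(t\eta/2-CKt^2)} .
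\]
By \eqref{sets}, the events $\{\sum_i(1+Y_{i-1})>Kn\}$, with $K$ large, and $\{|F(Y_0)-F(Y_n)|>\eta n/2\}$ have exponentially small probabilities. It remains to take $t$ small.
\proofend

A sequence of random elements $(\Xi_n)$ satisfies a \emph{large deviation principle} (LDP) with speed $H_n$ and good rate function $I$ if $I$ has compact level sets and, for every Borel set $E$,
\[
 -\inf_{E^\circ}I\leq\liminf_{n\to\infty}\frac{\log\PP(\Xi_n\in E)}{H_n}\leq\limsup_{n\to\infty}\frac{\log\PP(\Xi_n\in E)}{H_n}\leq-\inf_{\overline E}I .
\]
We use three results from Dembo and Zeitouni \cite{DZ}.
\begin{itemize}
\item The lower bound for open sets, the upper bound for compact sets and exponential tightness imply an LDP with a good rate function (Lemma 1.2.18).
\item An LDP with good rate function $I$ is carried by a measurable map $\varphi$, continuous at each point of $\{I<\infty\}$, to an LDP with good rate function $z\mapsto\inf_{\varphi^{-1}(z)}I$ (the contraction principle, Theorem 4.2.1 and the remarks after it).
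\item If $H_n^{-1}\log\EE\ee^{H_n\lambda^\top\Xi_n}$ converges to a lower semicontinuous, essentially smooth function that is finite near $0$, then the LDP holds with the convex conjugate of the limit (the G\"artner--Ellis theorem, Theorem 2.3.6).
\end{itemize}
Note also that a function and its lower semicontinuous envelope have the same infimum over each open set. Finally, we need a Berry--Esseen bound for martingales.

\begin{Thm}{\bf (Heyde and Brown \cite{HB})}\label{Thm_HB}
Let $\Delta_1,\ldots,\Delta_n$ be martingale differences with finite fourth moments. Let $V$ be the sum of their conditional variances, and suppose that $\sigma^2:=\EE V>0$. Then, with an absolute constant $C$,
\[
 \sup_{x\in\RR}\Bigl|\PP\Bigl(\sum_{i=1}^n\Delta_i\leq\sigma x\Bigr)-\Phi(x)\Bigr|
 \leq C\Bigl(\sigma^{-4}\sum_{i=1}^n\EE\Delta_i^4+\sigma^{-4}\operatorname{Var}V\Bigr)^{1/5}.
\]
\end{Thm}

\section{Large deviations of the CLSE based on discrete time observations}

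The CLSE $\hth_n$ minimizes $\sum_{i=1}^n\|\xi_i\|^2$, regarded as a function of $(c,d,\gamma,\delta)\in\RR^4$. It exists uniquely almost surely for $n\geq2$, see \cite[Lemma 3.1]{BPS}. Put
\[
 \Gamma_n:=\frac1n\sum_{i=1}^n\begin{bmatrix}1&Y_{i-1}\\Y_{i-1}&Y_{i-1}^2\end{bmatrix},\qquad
 \Gamma:=\begin{bmatrix}1&m\\m&m^2+v\end{bmatrix},\qquad
 \bk:=\begin{bmatrix}-m\\1\end{bmatrix},
\]
and $h(y):=\Gamma^{-1}(1,y)^\top=h(0)+y\bk/v$. The normal equations read
\begin{equation}\label{repr}
 \hth_n-\vartheta=\frac1n(\bI_2\otimes\Gamma_n^{-1}\Gamma)M_n,\qquad M_n:=\sum_{i=1}^n\xi_i\otimes h(Y_{i-1}).
\end{equation}
The matrix $\bE:=\av{\bV\otimes hh^\top}$ is the limit covariance matrix of \cite[Theorem 3.2]{BPS}, where it is shown to be positive definite.

For $u\in\RR^4$, define the affine function $\lambda_u:[0,\infty)\to\RR^2$ by $\lambda_u(y)^\top e=u^\top(e\otimes h(y))$, $e\in\RR^2$. With $u$ fixed, put
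\[
 \zeta_i:=\lambda_u(Y_{i-1})^\top\xi_i,\qquad q_j(y):=\EE_y\zeta_1^j\quad(j=2,3),\qquad
 \ell(f):=\av{y\mapsto\EE_y(\zeta_1F(Y_1))},
\]
where $f$ and $F$ are polynomials related by \eqref{Poisson}. The functions $q_2$ and $q_3$ are polynomials, $q_2$ has degree at most three, and $\av{q_2}=u^\top\bE u$.

We begin with the change of measure that produces a Gaussian deviation in the direction $\bE u$.

\begin{Lem}\label{Lem_Q}
Fix $u\in\RR^4$ and a sequence $0\leq t=t_n=O(n^{-1/3})$. For a fixed, sufficiently small $\vare>0$, let $\oY_i:=Y_i\wedge\vare n^{1/3}$, and take $\lambda_i:=t\lambda_u(\oY_{i-1})$ in \eqref{tilt}. Write $\cO(z_n)$ for a random term whose $L^p(\QQ)$-norm is $O(z_n)$ for every $p<\infty$. Then, for every polynomial $f$,
\begin{align}
 \sum_{i=1}^nf(Y_{i-1})&=n\av f+nt\,\ell(f)+\cO(n^{1/2}),\qquad M_n=nt\bE u+\cO(n^{1/2}),\label{Q1}\\
 \Psi_n&=\tfrac12nt^2\av{q_2}+nt^3\bigl(\tfrac12\ell(q_2)+\tfrac16\av{q_3}\bigr)+\cO(n^{-1/6}),\label{Q2}\\
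 u^\top M_n&=\widetilde M_n+nt\av{q_2}+nt^2\bigl(\ell(q_2)+\tfrac12\av{q_3}\bigr)+\cO(n^{1/6}).\label{Q3}
\end{align}
Here $\widetilde M_n$ is a sum of $n$ martingale differences under $\QQ$, which are uniformly $\cO(1)$ and whose conditional variances add up to $n\av{q_2}+nt(\ell(q_2)+\av{q_3})+\cO(n^{1/2})$.

If $f$ has degree at most three, $C_0>0$, and $\vare$ is small enough in terms of $f$ and $C_0$ as well, then
\begin{equation}\label{Q4}
 \limsup_{n\to\infty}\EE_\QQ\exp\Bigl\{n^{-2/3}\sum_{i=1}^n\bigl(f(\oY_{i-1})-\av f\bigr)+\frac{C_0}n\sum_{i=1}^n\oY_{i-1}^{\,4}\Bigr\}<\infty .
\end{equation}
\end{Lem}

\proofstart
Take $\vare$ so small that $\|\lambda_i\|\leq\rho$ for large $n$. By \eqref{sets}, $U_i=\cO(1)$ uniformly in $i$. Write $y=Y_{i-1}$, and let $[j]$ denote any term bounded by $C_\vare n^{-j/3}(1+y)^C$. Since $\bbone_{\{y>\vare n^{1/3}\}}=[j]$ for every $j$, we have $\lambda_i=t\lambda_u(y)+[j]$ for every $j$.

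By \eqref{cgfQ}, the conditional moments of $\xi_i$ under $\QQ$ are polynomials in $y$ whose coefficients are smooth in $\lambda_i$. For any polynomial $P$, Taylor's formula therefore gives
\begin{equation}\label{Taylor}
 \EE_\QQ(P(y,\xi_i)\mid\cF_{i-1})=\EE_yP(y,\xi_1)+t\EE_y(\zeta_1P(y,\xi_1))+[2],
\end{equation}
and likewise
\begin{equation}\label{Taylor2}
\begin{split}
 \phi(\lambda_i)+y\psi(\lambda_i)&=\tfrac12t^2q_2(y)+\tfrac16t^3q_3(y)+[4],\\
 \EE_\QQ(\zeta_i\mid\cF_{i-1})&=tq_2(y)+\tfrac12t^2q_3(y)+[3],\\
 \operatorname{Var}_\QQ(\zeta_i\mid\cF_{i-1})&=q_2(y)+tq_3(y)+[2].
\end{split}
\end{equation}
By Burkholder's inequality, a sum of $n$ martingale differences that are uniformly $\cO(1)$ is $\cO(n^{1/2})$. Put $f_1(y):=\EE_y(\zeta_1F(Y_1))$, which is a polynomial. Telescoping with \eqref{Poisson} and applying \eqref{Taylor} to $F(Y_i)$, we get
\[
 \sum_{i=1}^n(f(Y_{i-1})-\av f)=t\sum_{i=1}^nf_1(Y_{i-1})+\cO(n^{1/2}).
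\]
In particular, the left-hand side is $\cO(n^{2/3})$. Applying this bound to $f_1$ yields the first part of \eqref{Q1}. The second part follows from the first and from \eqref{Taylor}, applied to the coordinates of $\xi_i\otimes h(y)$. Summing \eqref{Taylor2} and using \eqref{Q1} proves \eqref{Q2}, \eqref{Q3} and the claims on $\widetilde M_n:=\sum_i(\zeta_i-\EE_\QQ(\zeta_i\mid\cF_{i-1}))$.

The exponent in \eqref{Q4} equals $\sum_i\Delta_i+n^{-2/3}(F(\oY_0)-F(\oY_n))$, where
\[
 \Delta_i:=n^{-2/3}\bigl(F(\oY_i)-(\cP F)(\oY_{i-1})\bigr)+C_0n^{-1}\oY_{i-1}^{\,4}.
\]
As $F$ has degree at most three, for large $n$ we have
\[
 |\Delta_i|\leq C\vare^2(1+U_i),\qquad n^{-2/3}|F(\oY_0)-F(\oY_n)|\leq C\vare^2(1+U_n),
\]
with $C$ independent of $\vare$. Also $|\Delta_i|\leq Cn^{-2/3}(1+U_i)^4$. Removing the truncation changes $F(\oY_i)$ and $(\cP F)(\oY_{i-1})$ by at most $C_\vare n^{-1/3}(1+U_i)^4$, so \eqref{Taylor} gives $\EE_\QQ(\Delta_i\mid\cF_{i-1})=[3]$. For small $\vare$, the inequality $\ee^x\leq1+x+x^2\ee^{|x|}$ and the first bound in \eqref{sets} now yield
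\[
 \EE_\QQ(\ee^{4\Delta_i}\mid\cF_{i-1})\leq1+C_\vare n^{-1}\ee^{rY_{i-1}} .
\]
By \eqref{CS} and \eqref{dec}, $\EE_\QQ\exp\{2\sum_i\Delta_i\}$ is bounded. The Cauchy--Schwarz inequality and \eqref{sets} take care of the boundary term.
\proofend

The other source of deviations is an excursion of $Y$ to a high level. After rescaling, excursions are described by the following objects.

\begin{Def}
A path $\chi$ is a finite, possibly empty, sequence of steps $(y_{i-1},e_i)\in\mathcal C$, $i=1,\ldots,N$, with $y_0=0$ and $y_i=dy_{i-1}+e_{i,1}$. We put
\[
 A(\chi):=\sum_{i=1}^NL(y_{i-1},e_i),\quad T(\chi):=\sum_{i=1}^Ny_{i-1}e_i,\quad
 Q(\chi):=\sum_{i=1}^Ny_{i-1}^2,\quad y^*(\chi):=\max_{1\leq i\leq N}y_{i-1},
\]
all four being zero for the empty path. For $w\in\RR^2$ and $x\geq0$, let
\[
 \mu_w(x):=\sup\{w^\top T(\chi)-xQ(\chi):A(\chi)\leq1\}.
\]
\end{Def}

The endpoint $y_N$ is free. Multiplying a path by $z>0$ multiplies $A$ by $z$, and $T$ and $Q$ by $z^2$. For small $z>0$, the choice $\lambda=ze/\|e\|$ shows that $L(y,e)\geq z\|e\|-Cz^2y$. Since $\sum_iy_{i-1}\leq\sum_i\|e_i\|/(1-d)$, this gives $\sum_i(y_{i-1}+\|e_i\|)\leq CA(\chi)$. Hence
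\begin{equation}\label{coercive}
 y^*(\chi)\leq CA(\chi),\qquad\|T(\chi)\|+Q(\chi)\leq CA(\chi)^2 .
\end{equation}
In particular, $\mu_w$ is finite, non-negative and Lipschitz continuous. Paths with $N=2$ and $y_1=1$ show that
\begin{equation}\label{positive}
 \mu_w(x)>0\quad\text{if } w^\top e>x\text{ for some }e\in[-d,\infty)\times\RR .
\end{equation}
Thus $\mu_w(0)>0$ for $w\ne0$. For $u\in\RR^4$ we put $w(u):=(u_2-mu_1,u_4-mu_3)^\top$, so that $u^\top(T\otimes\bk)=w(u)^\top T$.

We consider speeds $H=H_n$ of three kinds, with $\kappa:=\lim n/H^3$ and $\iota:=\lim H^2/n$:
\begin{itemize}
\item[(A)] $H=n^{1/3}$, so that $(\kappa,\iota)=(1,0)$;
\item[(B)] $H/n^{1/3}\to\infty$ and $H/\sqrt n\to0$, so that $(\kappa,\iota)=(0,0)$;
\item[(C)] $H=\sqrt n$, so that $(\kappa,\iota)=(0,1)$.
\end{itemize}
Let $Q_n:=n^{-1}\sum_{i=1}^nY_{i-1}^2-m^2-v$ and $Y_n^*:=\max_{1\leq i\leq n}Y_{i-1}$.

\begin{Pro}\label{Pro_master}
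In each of the cases {\rm(A)--(C)}, the sequence $\Xi_n:=(M_n/H^2,\,Q_n,\,Y_n^*/H)$ satisfies an LDP on $\RR^6$ with speed $H$. Its rate function $\cI$ is good and is the lower semicontinuous envelope of
\[
 \cI_0(\Xi):=\inf\Bigl\{\tfrac12x^\top\bE^{-1}x+A(\chi):\Xi=\bigl(\kappa x+v^{-1}T(\chi)\otimes\bk,\ \iota Q(\chi),\ y^*(\chi)\bigr)\Bigr\},
\]
where the infimum is over $x\in\RR^4$ and paths $\chi$.
\end{Pro}

\proofstart
In Steps 1--4, $\vare\in(0,1)$, $\eta>0$ and $K\geq1$ are fixed and $n$ is large in terms of them. Constants $C$ do not depend on $\vare,\eta,K$.

\smallskip\noindent\emph{Step 1: intermediate values of $Y$ are negligible.}
Let $j(y):=y\wedge\vare H-y\wedge\vare^{-1}$. Then $M_n=M_n'+v^{-1}(T_n'+T_n'')\otimes\bk$, where
\[
 M_n':=\sum_{i=1}^n\xi_i\otimes h(Y_{i-1}\wedge\vare^{-1}),\qquad
 T_n':=\sum_{i=1}^nj(Y_{i-1})\xi_i,\qquad T_n'':=\sum_{i=1}^n(Y_{i-1}-\vare H)_+\xi_i .
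\]
Similarly, define $Q_n'$ by $Q_n=Q_n'+n^{-1}\sum_i(Y_{i-1}^2-\vare^2H^2)_+$. We claim that
\begin{equation}\label{middle}
 \lim_{\vare\downarrow0}\limsup_{n\to\infty}\frac1H\log\PP\bigl(\|T_n'\|>\eta H^2\text{ or }|Q_n'|>\eta\bigr)=-\infty .
\end{equation}
Take $z:=\rho'/(\vare H)$ with a small constant $\rho'>0$. As $zj\leq\rho'$ and $j=0$ on $[0,1]$, for $l=1,2$ we have
\[
 \log\EE_y\ee^{\pm2zj(y)\xi_{1,l}}\leq f(y):=Cz^2j(y)^2y\leq ry/2 .
\]
Moreover,
\[
 n\sup_yf(y)\ee^{-ry/2}\leq CnH^{-2}\vare^{-2}\sup_{y\geq1/\vare}y^3\ee^{-ry/2}\leq CH .
\]
By \eqref{CS} and \eqref{dec}, $\PP(\|T_n'\|>\eta H^2)\leq4\exp\{-(\rho'\eta/(2\vare)-C)H\}$.

Next, let $j_2(y):=(y\wedge\vare H)^2-(y\wedge\vare^{-1})^2$. Applying \eqref{dec} to $f=rj_2/(2\vare H)$ gives in the same way
\[
 \PP\Bigl(\frac1n\sum_{i=1}^nj_2(Y_{i-1})>\frac\eta2\Bigr)\leq\exp\Bigl\{-\Bigl(\frac{r\eta}{4\vare}-C\Bigr)\frac nH\Bigr\},
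\]
and $n/H\geq H$. Finally, Lemma \ref{Lem_LLN} applies to $(y\wedge\vare^{-1})^2$, whose stationary mean tends to $m^2+v$ as $\vare\downarrow0$. This proves \eqref{middle}.

\smallskip\noindent\emph{Step 2: the large values form a path.}
Let $\cJ_n:=\{i\leq n:U_i>\vare^2H\}$ and $\Omega_n:=\{\sum_{i\in\cJ_n}U_i\leq KH\}$. Applying \eqref{dec} to $f(x)=\frac r2x\bbone_{\{x>\vare^2H\}}$ gives
\begin{equation}\label{mass}
 \PP(\Omega_n^c)\leq2\ee^{-rKH/2}.
\end{equation}
On $\Omega_n$ we have $|\cJ_n|\leq K/\vare^2$. Consider those maximal runs $\{i_1,\ldots,i_2\}$ of consecutive integers in $\cJ_n$ that contain an index $i$ with $Y_{i-1}>\vare H$. There are at most $K/\vare$ of them. By maximality, $Y_{i_1-1}\leq2\vare^2H$, and $Y_{i_2}\leq\vare^2H$ unless $i_2=n$.

To each such run attach the steps $H^{-1}(Y_{i-1},\xi_i+(c,0)^\top)$, $i_1\leq i\leq i_2$. Before them insert a step from $0$ to $Y_{i_1-1}/H$. If $i_2<n$, insert after them a step from $Y_{i_2}/H$ to $0$. In the inserted steps, take the second coordinate of $e$ to be zero. Concatenating these pieces in their time order gives a path $\chi_n$.

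Each inserted step costs at most $C\vare^2$. Since $L\geq0$, Lemma \ref{Lem_L} yields
\begin{equation}\label{action}
 A(\chi_n)\leq\frac1H\sum_{i\in\cJ_n}\max_{\lambda\in D_\vare}\bigl(\lambda^\top\xi_i-Y_{i-1}\psi(\lambda)\bigr)+CK\vare\qquad\text{on }\Omega_n .
\end{equation}
Every index $i\leq n$ with $Y_{i-1}>\vare H$ belongs to one of the chosen runs. Also $0\leq y-(y-\vare H)_+\leq\vare H$ and $0\leq y^2-(y^2-\vare^2H^2)_+\leq\vare Hy$. Hence on $\Omega_n$ the quantities $\|T(\chi_n)\|$, $Q(\chi_n)$ and $y^*(\chi_n)$ are at most $CK^2$, and
\begin{equation}\label{approx}
 \Bigl\|\Xi_n-\Bigl(\frac{M_n'}{H^2}+\frac{T(\chi_n)\otimes\bk}v,\ \iota Q(\chi_n),\ y^*(\chi_n)\Bigr)\Bigr\|
 \leq C\frac{\|T_n'\|}{H^2}+|Q_n'|+CK\vare .
\end{equation}

\smallskip\noindent\emph{Step 3: the two costs add up.}
For $u\in\RR^4$ put $I^u(x):=u^\top x-\frac\kappa2u^\top\bE u$. We claim that, if $\vare$ is small in terms of $u$ and $\eta$, then for all $z\in\RR$,
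\begin{equation}\label{key}
 \limsup_{n\to\infty}\frac1H\log\PP\bigl(\Omega_n\cap\{I^u(M_n'/H^2)+A(\chi_n)\geq z\}\bigr)\leq-z+\eta+CK\vare .
\end{equation}
Let $\lambda_i:=H^{-1}\lambda_u(Y_{i-1}\wedge\vare^{-1})$, so that $\sum_i\lambda_i^\top\xi_i=u^\top M_n'/H$. For this sequence,
\[
 \Psi_n=\frac1{2H^2}\sum_{i=1}^nf(Y_{i-1})+O\Bigl(H^{-3}\sum_{i=1}^n(1+Y_{i-1})\Bigr),
\]
where $f(y):=\lambda_u(y\wedge\vare^{-1})^\top\bV(y)\lambda_u(y\wedge\vare^{-1})$. This function is Lipschitz, and $\av f\to u^\top\bE u$ as $\vare\downarrow0$. By Lemma \ref{Lem_LLN}, we may restrict attention to the event $\Psi_n/H\leq\frac\kappa2u^\top\bE u+\eta$.

Given a deterministic set $\cJ\subset\{1,\ldots,n\}$ with $|\cJ|\leq K/\vare^2$, replace each $\lambda_i$, $i\in\cJ$, by a deterministic element of $D_\vare$. There are at most $(1+n|D_\vare|)^{K/\vare^2}=\ee^{o(H)}$ such modified sequences, and each of them defines a variable $Z_n$ with mean one.

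On $\Omega_n$, one of these sequences has $\cJ=\cJ_n$ and attains all the maxima in \eqref{action}. The omitted terms $\lambda_i^\top\xi_i$, $i\in\cJ_n$, and the new values of $\phi$ add up to $O(1)$, and $\phi,\psi\geq0$. For that sequence we thus have
\[
 H^{-1}\log Z_n\geq I^u(M_n'/H^2)+A(\chi_n)-\eta-CK\vare-o(1).
\]
Markov's inequality and a union bound give \eqref{key}.

\smallskip\noindent\emph{Step 4: the upper bound.}
Exponential tightness follows from \eqref{middle}, \eqref{mass}, \eqref{approx} and \eqref{key}. Indeed, let $u$ run through the coordinate vectors and their negatives, use $A\geq0$, and take $\eta=1$, $K$ large, $\vare$ small and $z$ large.

Now fix $\Xi$ and $0<z<\cI(\Xi)$. Take $K>2z/r$, and take $\eta$ so small that $\cI_0>z$ on the ball of radius $3\eta$ about $\Xi$. For small $\vare$, outside an event of probability $O(\ee^{-zH})$, the event $\Omega_n$ occurs and the right-hand side of \eqref{approx} is less than $\eta$. If in addition $\|\Xi_n-\Xi\|<\eta$, then $M_n'/H^2$ lies in a compact set that does not depend on $\vare$, and
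\[
 I^*(x')+A(\chi_n)>z\qquad\text{whenever }\|x'-M_n'/H^2\|<\eta,
\]
where $I^*(x'):=\sup_uI^u(x')=\inf\{\frac12x^\top\bE^{-1}x:\kappa x=x'\}$.

Every $x'$ is the centre of an open ball of radius less than $\eta$ on which $I^u>(I^*(x')\wedge z)-\eta$ for a single $u$. Finitely many of these balls cover the compact set. So $I^u(M_n'/H^2)+A(\chi_n)>z-\eta$ for one of finitely many vectors $u$, which do not depend on $\vare$. Applying \eqref{key} and letting $\vare\downarrow0$, we obtain
\[
 \limsup_{n\to\infty}H^{-1}\log\PP(\|\Xi_n-\Xi\|<\eta)\leq-z+2\eta .
\]
As $\eta$ can be arbitrarily small, the upper bound for compact sets follows.

\smallskip\noindent\emph{Step 5: the lower bound.}
Fix $x\in\RR^4$ and a path $\chi$ with $N$ steps. It is enough to find events of probability at least $\exp\{-H(\frac12x^\top\bE^{-1}x+A(\chi)+o(1))\}$ on which $\Xi_n$ converges uniformly to the point associated with $(x,\chi)$ in the definition of $\cI_0$. By increasing $e_{1,1}$ slightly and using the continuity of $L$, we may assume $y_1,\ldots,y_N>0$. We produce $x$ during the first $n':=n-N$ steps and $\chi$ during the last $N$.

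Apply Lemma \ref{Lem_Q} with $n'$ in place of $n$, $u=\bE^{-1}x$ and $t=\kappa(n')^{-1/3}$. By \eqref{sets}, \eqref{Q1} and \eqref{Q2}, there are events in $\cF_{n'}$ with $\QQ$-probability tending to one on which, uniformly,
\[
 \max_{i\leq n'}Y_i\leq(\log n)^2,\qquad\frac{M_{n'}}{H^2}\to\kappa x,\qquad Q_{n'}\to0,\qquad\frac{\log Z_{n'}}H\to\frac\kappa2x^\top\bE^{-1}x .
\]
Their $\PP$-probability is at least $\exp\{-H(\frac12x^\top\bE^{-1}x+o(1))\}$.

By the decomposition following \eqref{gamma} and the first bound in \eqref{sets}, uniformly in $y\leq(\log n)^2$,
\[
 \PP_y\bigl(|Y_1-Hy_1|\leq(\log n)^3,\ \|\xi_1\|\leq H^{3/2}\bigr)\geq\ee^{-Hy_1/s-o(H)}\geq\ee^{-HL(0,e_1)-o(H)} .
\]
This provides the first step of $\chi$, which contributes $o(H^2)$ to $M_n$.

Let $2\leq i\leq N$. If $y^{(n)}/H\to y_{i-1}>0$, then $H^{-1}\log\EE_{y^{(n)}}\ee^{\lambda^\top\xi_1}\to y_{i-1}\psi(\lambda)$ for every $\lambda\in\RR^2$. The G\"artner--Ellis theorem applies to every such sequence $y^{(n)}$. Therefore, for every $\eta_n\to0$ and $\eta>0$,
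\[
 \liminf_{n\to\infty}\frac1H\log\inf_{|y/H-y_{i-1}|\leq\eta_n}\PP_y(\|\xi_1/H-e_i\|<\eta)\geq-L(y_{i-1},e_i).
\]
The same holds with $\eta$ replaced by a sequence tending to zero slowly enough. By induction on $i$ and the Markov property, the last $N$ steps follow $\chi$ with conditional probability at least $\ee^{-HA(\chi)-o(H)}$. On the resulting events, these steps contribute $v^{-1}T(\chi)\otimes\bk+o(1)$ to $M_n/H^2$ and $\iota Q(\chi)+o(1)$ to $Q_n$, and $Y_n^*/H\to y^*(\chi)$.
\proofend

We can now describe the large deviations of the CLSE. A positive number divided by zero is read as $\infty$.

\begin{Thm}\label{Thm_LDP}
In each of the cases {\rm(A)--(C)}, the sequence $nH^{-2}(\hth_n-\vartheta)$ satisfies an LDP on $\RR^4$ with speed $H$. Its rate function $I$ is good, vanishes only at $0$, and is the lower semicontinuous envelope of
\[
 I_0(z):=\inf\Bigl\{\frac12x^\top\bE^{-1}x+A(\chi):z=\kappa x+\frac{T(\chi)\otimes\bk}{v+\iota Q(\chi)}\Bigr\}.
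\]
In particular, for all $u\in\RR^4$ and all real $x>0$,
\begin{equation}\label{fixed}
 \lim_{n\to\infty}\frac1{\sqrt n}\log\PP\bigl(u^\top(\hth_n-\vartheta)\geq x\bigr)=-\sqrt{\frac{vx}{\mu_{w(u)}(x)}} .
\end{equation}
\end{Thm}

\proofstart
By Lemma \ref{Lem_LLN}, we may append the coordinate $n^{-1}\sum_iY_{i-1}-m$ to $\Xi_n$, with infinite rate unless this coordinate is zero. By \eqref{repr}, $nH^{-2}(\hth_n-\vartheta)$ is a fixed function of the extended vector. At points of finite rate, the matrix corresponding to $\Gamma_n$ is $\Gamma+\operatorname{diag}(0,q)$ with $q\geq0$. It is invertible, so the function is continuous on an open set containing these points. In cases (A) and (B) we have $q=0$. In case (C) we have $\kappa=0$ and
\[
 (\Gamma+\operatorname{diag}(0,q))^{-1}\Gamma\bk/v=\bk/(v+q).
\]
The contraction principle gives an LDP whose good rate function has the same infimum as $I_0$ over each open set. It is therefore the envelope of $I_0$. By \eqref{coercive}, it vanishes only at $0$.

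In case (C), scaling of paths gives
\[
 \inf_{u^\top z>x}I(z)=\inf\{A(\chi):w(u)^\top T(\chi)-xQ(\chi)>vx\}=\sqrt{vx/\mu_{w(u)}(x)} .
\]
This is a continuous $(0,\infty]$-valued function of $x>0$. Hence the closed half-space has the same infimum, and \eqref{fixed} follows.
\proofend

\begin{Rem}
The speed $\sqrt n$ is a feature of the CLSE, and other estimators avoid it. Replace the weights $(1,Y_{i-1})^\top$ in the normal equations by $(1,Y_{i-1}\wedge K)^\top$ with $K>0$. The entries of the new design matrix are averages of Lipschitz functions. Its limit is invertible, since $y$ and $y\wedge K$ have positive stationary covariance. The new martingale differences obey the conditional bound used for $\Delta_i$ in the proof of Lemma \ref{Lem_LLN}. By that lemma and its proof, errors of fixed size of this estimator have probabilities exponentially small in $n$.
\end{Rem}

\section{Tail asymptotics of the CLSE based on discrete time observations}

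Let $G:\RR^4\to\RR$ be a Borel function that is three times continuously differentiable near $\vartheta$. Suppose that $u:=\nabla G(\vartheta)\neq0$, and normalize $G$ so that $u^\top\bE u=1$. With $q_2$, $q_3$ and $\ell$ defined by this $u$, put
\[
 \dot\Gamma:=\begin{bmatrix}0&\ell(y)\\\ell(y)&\ell(y^2)\end{bmatrix},\qquad
 \Lambda_0:=\tfrac12u^\top\bE\,G''(\vartheta)\bE u-u^\top(\bI_2\otimes\Gamma^{-1}\dot\Gamma)\bE u,
\]
and
\begin{equation}\label{constants}
 \Lambda:=\tfrac16\av{q_3}+\tfrac12\ell(q_2)+\Lambda_0,\qquad
 \mu:=\mu_{w(u)}(0),\qquad\tau_*:=\frac32\Bigl(\frac v\mu\Bigr)^{1/3}.
\end{equation}
Thus $0<\tau_*<\infty$ if $w(u)\ne0$, and $\tau_*=\infty$ otherwise.

\begin{Thm}\label{Thm_tail}
Let $p_n(x):=\PP\bigl(\sqrt n\,(G(\hth_n)-G(\vartheta))>x\bigr)$.
\begin{enumerate}
\item[{\rm(i)}] For every $\tau\in(0,\tau_*)$,
\begin{equation}\label{ratio}
 \sup_{0\leq x\leq\tau n^{1/6}}\left|\frac{p_n(x)}{(1-\Phi(x))\,\ee^{\Lambda x^3/\sqrt n}}-1\right|\to0\qquad\text{as }n\to\infty .
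\end{equation}
\item[{\rm(ii)}] If $w(u)\ne0$, $x_n\to\infty$ and $x_n=o(\sqrt n)$, then
\begin{equation}\label{logtail}
 -\log p_n(x_n)\sim\min_{0\leq z\leq x_n}\Bigl\{\frac{(x_n-z)^2}2+n^{1/4}\sqrt{\frac{vz}\mu}\Bigr\}\qquad\text{as }n\to\infty .
\end{equation}
\item[{\rm(iii)}] If $\tau>\tau_*$, then the ratio in \eqref{ratio} at $x=\tau n^{1/6}$ tends to infinity.
\end{enumerate}
\end{Thm}

\proofstart
For $\mu>0$ and $z>0$ we have
\begin{equation}\label{threshold}
 \frac{(\tau-z)^2}2+\sqrt{\frac{vz}\mu}-\frac{\tau^2}2=z\Bigl(\frac z2+\sqrt{\frac v{\mu z}}-\tau\Bigr)\geq z(\tau_*-\tau),
\end{equation}
with equality at $z=2\tau_*/3$.

(i) By a subsequence argument, it suffices to consider $x_n\geq0$ with $x_n/n^{1/6}\to\tau\in[0,\tau_*)$. Put $H:=n^{1/3}$, $t:=x_n/\sqrt n$ and
\[
 S_n:=\sqrt n\,(G(\hth_n)-G(\vartheta))-x_n,\qquad R_n:=n(G(\hth_n)-G(\vartheta))-u^\top M_n .
\]
Thus $p_n(x_n)=\PP(S_n>0)$. By \eqref{repr}, there is $\eta_0>0$ such that
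\begin{equation}\label{Rbound}
 |R_n|\leq C\|M_n\|\bigl(\|\Gamma_n-\Gamma\|+\|M_n\|/n\bigr)\qquad\text{if }\|\Gamma_n-\Gamma\|\leq\eta_0\text{ and }\|M_n\|\leq\eta_0n .
\end{equation}
By Proposition \ref{Pro_master}, we can choose $K>\tau\|\bE u\|$ such that
\[
 \limsup_{n\to\infty}H^{-1}\log\PP(\|M_n\|>KH^2)<-\tau^2/2 .
\]
For a small $\vare>0$, to be fixed later, define
\[
 \Omega_n':=\{Y_n^*\leq\vare H,\ \|M_n\|\leq KH^2,\ \|\Gamma_n-\Gamma\|\leq\eta_0\}.
\]

We first show that excursions do not contribute. More precisely, for every $\vare>0$,
\begin{equation}\label{noexc}
 \limsup_{n\to\infty}H^{-1}\log\PP(\{S_n>0\}\setminus\Omega_n')<-\tau^2/2 .
\end{equation}
By Lemma \ref{Lem_LLN} and case (A) of Proposition \ref{Pro_master}, $H^{-1}\log\PP(\|\Gamma_n-\Gamma\|>\eta)\to-\infty$ for every $\eta>0$. In view of \eqref{Rbound} and the choice of $K$, it remains to consider the event $\{u^\top M_n\geq(\tau-\eta)H^2,\ Y_n^*\geq\vare H\}$, where $\eta>0$ is as small as we wish. Every path satisfies $u^\top(T(\chi)\otimes\bk)\leq\mu A(\chi)^2$. By Proposition \ref{Pro_master} and \eqref{coercive}, the exponential rate of this event is thus at least
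\[
 \inf_{A\geq\vare/C}\Bigl\{A+\tfrac12\bigl(\tau-2\eta-\mu A^2/v\bigr)_+^2\Bigr\}.
\]
At $\eta=0$ this exceeds $\tau^2/2$. For $\mu=0$ that is clear. For $\mu>0$ it follows from \eqref{threshold} with $z=\mu A^2/v$ when $z\leq\tau$, and from monotonicity when $z>\tau$. By continuity the inequality persists for small $\eta$, which proves \eqref{noexc}.

Now let $\QQ$ be the measure of Lemma \ref{Lem_Q}. On $\Omega_n'$ its truncation is inactive, so $\log Z_n=tu^\top M_n-\Psi_n$. Since $u^\top M_n=\sqrt nS_n+nt-R_n$, we obtain
\begin{equation}\label{change}
 \PP(\{S_n>0\}\cap\Omega_n')=\ee^{-x_n^2/2}\,\EE_\QQ\bigl(\ee^{V_n}\ee^{-x_nS_n}\bbone_{\{S_n>0\}\cap\Omega_n'}\bigr),
 \qquad V_n:=tR_n+\Psi_n-\frac{x_n^2}2 .
\end{equation}
By \eqref{Rbound} and Taylor's formula for $\phi$ and $\psi$, on $\Omega_n'$ we have
\[
 2|V_n|\leq C+Cn^{-2/3}\sum_{f\in\{y,\,y^2,\,q_2\}}\Bigl|\sum_{i=1}^n\bigl(f(\oY_{i-1})-\av f\bigr)\Bigr|+\frac Cn\sum_{i=1}^n\oY_{i-1}^{\,4},
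\]
where $C$ depends on $K$ but not on $\vare$. Fix $\vare$ so small that \eqref{Q4} applies to the eight polynomials $C(\pm y\pm y^2\pm q_2)$ with $C_0=C$. Then
\begin{equation}\label{UI}
 \EE_\QQ(\ee^{2V_n}\bbone_{\Omega_n'})=O(1).
\end{equation}

By \eqref{Q1}, $M_n/n=t\bE u+\cO(n^{-1/2})$ and $\Gamma_n-\Gamma=t\dot\Gamma+\cO(n^{-1/2})$. Together with \eqref{sets}, this gives $\QQ(\Omega_n')=1-O(n^{-1})$. Expanding $G$ and \eqref{repr} to second order, we get $R_n=nt^2\Lambda_0+\cO(n^{1/6})$ on $\Omega_n'$. So \eqref{Q2} and \eqref{Q3} yield, on $\Omega_n'$,
\[
 V_n=\Lambda x_n^3/\sqrt n+\cO(n^{-1/6}),\qquad S_n=\widetilde M_n/\sqrt n+m_n+\cO(n^{-1/3}),
\]
where $m_n=O(n^{-1/6})$ is deterministic. By Markov's inequality with high moments, the two random remainders are at most $n^{-1/12}$ and $n^{-1/4}$, respectively, outside an event of $\QQ$-probability $O(n^{-1})$. By \eqref{UI} and the Cauchy--Schwarz inequality, this event contributes $O(n^{-1/2})$ to the expectation in \eqref{change}. That expectation therefore equals
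\begin{equation}\label{main}
 (1+o(1))\,\ee^{\Lambda x_n^3/\sqrt n}\,\EE_\QQ\bigl(\ee^{-x_nS_n}\bbone_{\{S_n>0\}}\bigr)+O(n^{-1/2}).
\end{equation}

Let $s_n^2:=\EE_\QQ\widetilde M_n^2/n$, so that $s_n\to1$. By Lemma \ref{Lem_Q}, when Theorem \ref{Thm_HB} is applied to $\widetilde M_n$, both the sum of the fourth moments and $\operatorname{Var}V$ are $O(n)$. Hence the distribution function of $S_n$ under $\QQ$ is uniformly within $O(n^{-1/5})$ of the normal one with mean $m_n$ and variance $s_n^2$. The density of this normal law converges to the standard normal density, both uniformly and in $L^1$. As $z\mapsto\ee^{-x_nz}\bbone_{\{z>0\}}$ has total variation at most two,
\[
 \EE_\QQ\bigl(\ee^{-x_nS_n}\bbone_{\{S_n>0\}}\bigr)=\ee^{x_n^2/2}(1-\Phi(x_n))+o\Bigl(\frac1{1+x_n}\Bigr)+O(n^{-1/5}).
\]
The first term on the right is at least $1/(C(1+x_n))$, and $1+x_n=O(n^{1/6})$. Thus the error terms here and in \eqref{main} are negligible. Together with \eqref{noexc} and \eqref{change}, this proves (i).

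(ii) Put $J(\tau):=\min_{0\leq z\leq\tau}\{(\tau-z)^2/2+\sqrt{vz/\mu}\}$. The minimum in \eqref{logtail} equals $n^{1/3}J(x_n/n^{1/6})$. We may assume that $x_n/n^{1/6}\to\tau\in[0,\infty]$. If $\tau=0$, the claim follows from (i) and \eqref{threshold}.

In cases (A) and (B) of Theorem \ref{Thm_LDP},
\[
 nH^{-2}(G(\hth_n)-G(\vartheta))=nH^{-2}u^\top(\hth_n-\vartheta)+o(1)
\]
uniformly on $\{nH^{-2}\|\hth_n-\vartheta\|\leq K\}$, for every $K$. Since $I$ is good, the two sides satisfy the same LDP.

If $0<\tau<\infty$, use case (A). By scaling of paths, the infimum of $I$ over $\{u^\top z>\tau'\}$ is $J(\tau')$, which is continuous in $\tau'$. Hence $-\log p_n(x_n)\sim n^{1/3}J(\tau)$.

If $\tau=\infty$, use case (B) with $H=n^{1/4}x_n^{1/2}$. The corresponding infimum is $\sqrt{v\tau'/\mu}$, so $-\log p_n(x_n)\sim H\sqrt{v/\mu}$. This agrees with \eqref{logtail}, since $J(\tau')\sim\sqrt{v\tau'/\mu}$ as $\tau'\to\infty$.

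(iii) By the case of equality in \eqref{threshold}, $J(\tau)<\tau^2/2$ for $\tau>\tau_*$. Now apply (ii).
\proofend

\begin{Rem}
Theorem \ref{Thm_tail}(i), applied to linear functions $G$, and the Cram\'er--Wold device give the asymptotic normality in \cite[Theorem 3.2]{BPS}. Formula \eqref{fixed} and the Borel--Cantelli lemma give the strong consistency. At and beyond the threshold our results are logarithmic, and we have no closed form for $\mu_w$.

The variational problem simplifies for functions of $(c,d)$ alone, where $w_2=0$. By convex duality and \eqref{gamma}, $\inf_{e_2}L(y,e)=(\sqrt{dy+e_1}-\sqrt{dy})^2/s$. Writing $y_i=z_i^2$, we obtain
\[
 \mu_{(\pm1,0)}(x)=s^2\sup\frac{\sum_{i=1}^Nz_{i-1}^2\bigl(\pm(z_i^2-dz_{i-1}^2)-xz_{i-1}^2\bigr)}{\bigl(\sum_{i=1}^N(z_i-\sqrt d\,z_{i-1})^2\bigr)^2},
\]
where the supremum is over $N\geq1$, $z_0=0$ and $z_1,\ldots,z_N\geq0$, not all zero.
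\end{Rem}

We finally return to the original parameter $\theta:=(a,b,\alpha,\beta)^\top$. Its estimator in \cite{BPS} is $\widehat\theta_n:=g^{-1}(\hth_n)$, which is defined only when $\hth_n\in g(\Theta)$. Let $\bJ$ be the Jacobian matrix of $g^{-1}$ at $\vartheta$.

\begin{Thm}\label{Thm_orig}
\begin{enumerate}
\item[{\rm(i)}] Extend $g^{-1}$ by zero outside $g(\Theta)$. For each $j\in\{1,2,3,4\}$ and each sign, Theorem \ref{Thm_tail} applies to
\[
 p_n(x)=\PP\Bigl(\pm\sqrt n\,(\widehat\theta_{n,j}-\theta_j)>x\sqrt{(\bJ\bE\bJ^\top)_{jj}}\Bigr),
\]
and the corresponding threshold $\tau_*$ is finite. In cases {\rm(A)} and {\rm(B)}, $nH^{-2}(\widehat\theta_n-\theta)$ satisfies an LDP with speed $H$ and good rate function $z\mapsto I(\bJ^{-1}z)$.
\item[{\rm(ii)}] The probability that the estimator is not defined satisfies
\[
 \lim_{n\to\infty}\frac1{\sqrt n}\log\PP(\hth_n\notin g(\Theta))=-I_\partial,\qquad
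 I_\partial:=\sqrt{\frac{v(1-d)}{\mu_{(1,0)}(1-d)}}\in(0,\infty).
\]
\item[{\rm(iii)}] Let $\Theta\cup\{\partial\}$ be the one-point compactification of $\Theta$, and set $\widehat\theta_n:=\partial$ when $\hth_n\notin g(\Theta)$. Then $\widehat\theta_n$ satisfies an LDP with speed $\sqrt n$. Its rate is $I_\partial$ at $\partial$ and $I(g(\theta')-\vartheta)$ at $\theta'\in\Theta$, with $I$ from case {\rm(C)}.
\end{enumerate}
\end{Thm}

\proofstart
Since $c=m(1-d)$ and $\gamma+m\delta=\alpha-m\beta$, the plane $\{\vartheta+e\otimes\bk:e\in\RR^2\}$ consists of the points $(c',d',\gamma',\delta')$ with
\begin{equation}\label{plane}
 c'=m(1-d'),\qquad\gamma'+m\delta'=\alpha-m\beta .
\end{equation}
In the original coordinates these equations become $a'=mb'$ and $\alpha'-m\beta'=\alpha-m\beta$. So the invertible matrix $\bJ$ maps $\{e\otimes\bk:e\in\RR^2\}$ onto the span of $(m,1,0,0)^\top$ and $(0,0,m,1)^\top$. No coordinate vanishes identically on this span. Hence $w(u)\ne0$ whenever $u^\top$ is a non-zero multiple of a row of $\bJ$, which gives the first claim of (i). The second follows by linearizing $g^{-1}$, as in the proof of Theorem \ref{Thm_tail}(ii).

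In case (C), every value of $\hth_n$ with finite rate satisfies \eqref{plane}. It also has $d'>0$, because by \eqref{coercive} every path satisfies
\[
 d+\frac{T_1(\chi)}{v+Q(\chi)}=\frac{dv+\sum_iy_{i-1}y_i}{v+Q(\chi)}\geq\frac{dv}{v+CA(\chi)^2}.
\]
Such a value lies outside the open set $g(\Theta)$ if and only if $d'\geq1$. Thus the upper bound of the LDP for the complement of $g(\Theta)$ is the same as for its subset $\{d'\geq1\}$. Now (ii) follows from \eqref{fixed} and its proof, with $u=(0,1,0,0)^\top$ and $x=1-d$. The constant is finite by \eqref{positive}.

Finally, the map $\RR^4\to\Theta\cup\{\partial\}$ that equals $g^{-1}$ on $g(\Theta)$ and $\partial$ elsewhere is continuous. So (iii) follows from Theorem \ref{Thm_LDP} and the contraction principle.
\proofend

\end{document}
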